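# Dimension and Symmetry in Online Pairwise Learning with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the unregularized online pairwise learning algorithm of Lin, Lei, Zhang and Zhou, for convex Lipschitz losses and step sizes of order $t^{-\theta}$, $0<\theta<1$. Predictors take values in $\mathbb R^d$ and belong to a reproducing kernel Hilbert space (RKHS) of dimension at most $N\le\infty$. When the approximation error has order $\lambda^\beta$, we prove that the worst-case expected excess generalization error after $T$ iterations is, up to logarithmic factors,
$$T^{-(1-\theta)\beta}+T^{-\theta}\Big(1+\min\big\{\mu^{p-\frac12}d^{\frac12},\ \mu^{\frac{2p}3}T^{\frac13}\big\}\Big),\qquad \mu=\min\{1,N/T\}.$$
Here $p=2$ for losses symmetric in the two samples, and $p=1$ in general. The examples giving the lower bound depend on $T$ and the step sizes, and use matrix-valued kernels. For $\beta=1$, the exponent in the known scalar rate $T^{-1/3}\log T$ can be improved precisely when $d$ is polynomially smaller than $T^{2/3}$ or $N$ is polynomially smaller than $T$. For arbitrary convex Lipschitz losses on $\mathbb R^N$, the exponent of pointwise learning survives up to $N=T^{1/2}$, and up to $N=T^{3/4}$ under symmetry, but no further.

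**Keywords:** Learning theory; Online learning; Pairwise learning; Lower bounds; Vector-valued kernels

## 1 Introduction

In classification and regression, a predictor is judged on one sample at a time. In pairwise learning it is judged on two samples $z=(x,y)$ and $z'=(x',y')$, through a local error $V(r(y,y'),f(x,x'))$. Here $V$ is a loss function, $r$ is a reducing function that combines the two outputs, and $f(x,x')$ is a score. Two dimensions are attached to such a problem: the dimension $d$ of the score and the dimension $N$ of the hypothesis space.

1. Ranking and metric learning use one real score for each pair. Then $d=1$, while $N$ may be infinite.
2. Predicting which of many relations holds between two objects calls for a vector of scores. Then $d$ and $N$ may both be large.
3. An arbitrary convex loss $\ell(w;z,z')$ of a parameter $w\in\mathbb R^N$ is covered by taking $w$ itself as the score. Then $d=N$.

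A standard online method pairs each new sample with all earlier ones and takes a subgradient step [17, 8, 19]. For $d=1$ and Lipschitz losses, Lin, Lei, Zhang and Zhou [10] bounded the excess error of its last iterate by $O(T^{-\beta/(2\beta+1)}\log T)$, where $\beta\le1$ is the approximation exponent. This is at best $T^{-1/3}\log T$, whereas pointwise learning has the rate $T^{-\beta/(\beta+1)}\log T$. They attribute the difference to the bias of the stochastic gradient, which reuses samples on which the current iterate depends.

In this paper we determine, up to logarithmic factors, what this bias costs in the worst case for every $d$ and $N$. For scalar scores it does not change the exponent, so the bound of [10] can be improved to the pointwise rate. For vector scores it has a polynomial cost. The rate $T^{-1/3}$ becomes unimprovable with scores of dimension $T^{2/3}$, far below the sample size. When $N<T$, the cost also depends on whether the local error is symmetric in the two samples.

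The upper bound rests on a comparison between Jensen gaps under the sampling distribution and Jensen gaps on the stored samples. For the lower bound we construct a loss that makes the algorithm memorize its history in logarithmically many layers, and then err on points that are absent from that history.

## 2 Main Results with Discussions

We first describe the setting and the results. Their proofs occupy Section 3.

Let $z_t=(x_t,y_t)$, $t\ge1$, be independent samples from a probability measure $\rho$ on $Z=X\times Y$. The spaces $X$, $Y$ and the range of $r$ are arbitrary measurable spaces, and all maps are assumed measurable. Let $\mathcal H_K$ be a separable RKHS of functions $X^2\to\mathbb R^d$ with a matrix-valued kernel $K$ [13]. We write $K_{(x,x')}:\mathbb R^d\to\mathcal H_K$ for the adjoint of evaluation at $(x,x')$, and $|\cdot|$ for the Euclidean norm. Put
$$\ell(f;z,z')=V(r(y,y'),f(x,x')),\qquad \mathcal E(f)=\iint\ell(f;z,z')\,d\rho(z)\,d\rho(z').$$
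As in [10], $\mathcal E$ is assumed to have a minimizer $f_\rho^V$ among measurable functions.

**Assumption 2.1.** *For all $y,y'$, the function $V(r(y,y'),\cdot)$ is nonnegative, convex and $1$-Lipschitz on $\mathbb R^d$, and is at most $1$ at the origin. Moreover $|f(x,x')|\le\|f\|_K$ for all $f\in\mathcal H_K$ and $x,x'\in X$.*

Let $V'$ be any selection of subgradients of $V$ in its second variable. For $d=1$ and the left derivative, the following is the algorithm of [10].

**Algorithm 1.** *Fix $0<\eta_1\le1$ and $0<\theta<1$. Set $f_1=f_2=0$ and, for $t\ge2$,*
$$f_{t+1}=f_t-\eta_tg_t,\qquad \eta_t=\eta_1(t-1)^{-\theta},\qquad g_t=\frac1{t-1}\sum_{j=1}^{t-1}K_{(x_t,x_j)}V'\big(r(y_t,y_j),f_t(x_t,x_j)\big).$$

**Definition 2.2.** *The approximation error is*
$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal E(f)-\mathcal E(f_\rho^V)+\lambda\|f\|_K^2\}.$$
*For $1\le d<\infty$ and $1\le N\le\infty$, let $\mathcal P_1(d,N)$ be the class of problems $(\rho,r,V,K)$ satisfying Assumption 2.1 with score dimension at most $d$ and $\dim\mathcal H_K\le N$. Let $\mathcal P_2(d,N)$ be the subclass of symmetric problems, for which $\ell(f;z,z')=\ell(f;z',z)$ for all $f\in\mathcal H_K$ and $z,z'\in Z$.*

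Hinge-loss ranking with $f(x,x')=w^\top(x-x')$, as in the simulations of [10], is a symmetric problem. For $p\in\{1,2\}$ define
$$\mu_T=\min\{1,N/T\},\qquad \Xi_T=1+\min\Big\{\mu_T^{p-\frac12}d^{\frac12},\ \mu_T^{\frac{2p}3}T^{\frac13}\Big\}.\tag{2.1}$$
Throughout, the positive constants $C,c,T_0$ depend only on $\eta_1$ and $\theta$.

**Theorem 2.3.** *For every problem in $\mathcal P_p(d,N)$ and every $T\ge T_0$, Algorithm 1 satisfies*
$$\mathbb E\{\mathcal E(f_T)-\mathcal E(f_\rho^V)\}\le C\big(\mathcal D(T^{\theta-1})+T^{\theta-1}\big)\log T+C\,T^{-\theta}\,\Xi_T\log^4T .$$

The next theorem shows that this bound is sharp up to logarithms.

**Theorem 2.4.** *Let $0<\beta\le1$ and $T\ge T_0$. For all $p,d,N$ there is a problem in $\mathcal P_p(d,N)$, depending on $T$ and the step sizes, such that*
$$\mathcal D(\lambda)\le\lambda^\beta\qquad\text{for all }\lambda>0\tag{2.2}$$
*and, for every selection of subgradients,*
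$$\mathbb E\{\mathcal E(f_T)-\mathcal E(f_\rho^V)\}\ge c\Big(T^{-(1-\theta)\beta}+\frac{T^{-\theta}\,\Xi_T}{\log^6T}\Big).$$

Together the two theorems give the exact exponents. Every $N\ge T$, including $N=\infty$, behaves like the case $b=1$ below.

**Corollary 2.5.** *Let $d=\lceil T^a\rceil$ and $N=\lceil T^b\rceil$, with $a\ge0$ and $0\le b\le1$. Set*
$$\xi=\max\Big\{0,\ \min\Big\{\frac a2-\Big(p-\frac12\Big)(1-b),\ \frac13-\frac{2p}3(1-b)\Big\}\Big\}.$$
*The supremum of the expected excess error of $f_T$, over the problems in $\mathcal P_p(d,N)$ satisfying (2.2), equals $T^{-\min\{(1-\theta)\beta,\ \theta-\xi\}+o(1)}$. The best choice is $\theta=\frac{\beta+\xi}{1+\beta}$, which gives $T^{-\frac{\beta(1-\xi)}{1+\beta}+o(1)}$. In particular:*

*(I) If $b=1$, then $\xi=\min\{a/2,1/3\}$, with or without symmetry.*

*(II) If $a=b$, then $\xi=(2b-1)_+/3$ in general, and $\xi=(4b-3)_+/3$ for symmetric problems.*

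*(III) If $\beta=1$, the best exponent lies in $[1/3,1/2]$. It equals $1/3$ if and only if $a\ge2/3$ and $b=1$.*

**Discussions.** The online-to-batch bounds of [17, 8] control the bias by covering numbers or Rademacher averages over the whole domain. On the unit ball these tools give a term of order $\sqrt{N/T}$, up to logarithms, or $\sqrt{d/T}$ by vector contraction [12]. For $\theta=1/2$ our term is $\Xi_T/\sqrt T$. For a symmetric loss with $d=N=T^{3/4}$, the former approach thus gives $T^{-1/8}$, while the true order is $T^{-1/2+o(1)}$.

The lower bound concerns the algorithm and not the learning problem. Yang et al. [18] showed that pairing each sample only with its predecessor, and averaging, gives $O(T^{-1/2})$ in every dimension.

The closest lower bounds are those for full-batch gradient descent in pointwise learning [1, 15, 11]. For $T\le N^3$ steps of size $\eta$ on $m$ samples in $\mathbb R^N$, Livni [11] obtained the order $\min\{N/m,1\}\min\{\eta\sqrt T,1\}$. The effect of the score dimension on empirical risk minimization is studied in [14]. These works use a fixed sample. In Algorithm 1, new samples keep arriving and undo the overfitting, which leads to different exponents and requires a different construction.

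Several ingredients are borrowed. The use of codes in convex losses goes back to Feldman [7]. Recording the sample in one coordinate and then interpolating, to force the subgradients, is due to Livni [11]. Our layers resemble the logarithmic method of Bentley and Saxe [5]. In the upper bound, the variance estimate in Lemma 3.2 is a conditional form of estimates in [4, 2]. Lemma 3.3 is inspired by the use of nonnegative Bregman divergences in [6]. Comparison with earlier iterates comes from [16], and is also used in [10].

## 3 Proofs

We take $T$ sufficiently large and write $\|\cdot\|=\|\cdot\|_K$ and $\eta=\eta_T$. Subsections 3.1–3.3 prove Theorem 2.3. Subsections 3.4–3.5 prove Theorem 2.4 and have their own notation.

### 3.1 Fluctuations of the learning sequence

Set $\mathcal A(f)=\mathcal E(f)-\mathcal E(f_\rho^V)\ge0$ and
$$\mathcal L(f,z')=\int\ell(f;z,z')\,d\rho(z)-\mathcal E(f_\rho^V),\qquad \widetilde{\mathcal A}_t(f)=\frac1{t-1}\sum_{j<t}\mathcal L(f,z_j).$$
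These functions are convex and $1$-Lipschitz in $f$. Let $\mathbb E_s$ denote expectation conditional on $z_1,\dots,z_{s-1}$. If $f$ is determined by $z_1,\dots,z_{t-1}$, then
$$\|g_t\|\le1,\qquad \mathbb E_t\langle g_t,f_t-f\rangle\ge\widetilde{\mathcal A}_t(f_t)-\widetilde{\mathcal A}_t(f).\tag{3.1}$$
For $1\le s\le t$ and $j<t$, define
$$\Phi_t(s)=\mathbb E\mathcal A(\mathbb E_sf_t),\qquad a_t=\Phi_t(t)=\mathbb E\mathcal A(f_t),\qquad P_t(s)=\sum_{j=s}^{t-1}\big(\Phi_t(j)-\Phi_t(s)\big),$$
$$v_t(s)=\mathbb E\|f_t-\mathbb E_sf_t\|^2,\qquad \delta_{t,j}=\mathbb E\|\mathbb E_{j+1}f_t-\mathbb E_jf_t\|.$$
By Jensen's inequality $\Phi_t$ is nondecreasing, so $P_t(s)\ge0$. Orthogonality of martingale differences gives
$$\sum_{j=s}^{s'-1}\delta_{t,j}\le\sqrt{(s'-s)\,v_t(s)},\qquad s\le s'\le t.\tag{3.2}$$

**Lemma 3.1.** *For $j<s\le t$,*
$$\mathbb E\mathcal L(f_t,z_j)\ge\mathbb E\mathcal L(\mathbb E_sf_t,z_j)\ge\Phi_t(j)-\delta_{t,j}.\tag{3.3}$$
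*For $t\ge2$ and $1\le s\le t$,*
$$(t-1)\,\mathbb E\big[\widetilde{\mathcal A}_t(f_t)-\widetilde{\mathcal A}_t(\mathbb E_sf_t)\big]\ge P_t(s)-\sum_{j=s}^{t-1}\delta_{t,j}.\tag{3.4}$$

*Proof.* Conditional Jensen's inequality gives the first part of (3.3), and also $\mathbb E\mathcal L(\mathbb E_sf_t,z_j)\ge\mathbb E\mathcal L(\mathbb E_{j+1}f_t,z_j)$. Replacing $\mathbb E_{j+1}f_t$ by $\mathbb E_jf_t$ costs at most $\delta_{t,j}$, and $\mathbb E_jf_t$ is independent of $z_j$. This proves (3.3).

In (3.4), the terms with $j<s$ are nonnegative by (3.3). For $j\ge s$, use $\mathbb E\mathcal L(f_t,z_j)\ge\Phi_t(j)-\delta_{t,j}$ and $\mathbb E\mathcal L(\mathbb E_sf_t,z_j)=\Phi_t(s)$. □

**Lemma 3.2.** *If $\max\{2,t/4\}\le s\le t$, then*
$$v_t(s)\le C\eta_t^2(t-s),\qquad \sum_{i=s}^tP_i(s)\le C\eta_t\,t\,(t-s+1).$$
*There is also $C_1=C_1(\eta_1,\theta)$ such that $\sum_{j<t}\delta_{t,j}\le C_1\eta_t(t-1)$ for all $t\ge2$.*

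*Proof.* Let $s\ge1$ and $i\ge\max\{s,2\}$. Expanding the square gives
$$v_{i+1}(s)\le v_i(s)+\eta_i^2-2\eta_i\mathbb E\langle g_i,f_i-\mathbb E_sf_i\rangle .$$
By (3.1), (3.4) and (3.2),
$$v_{i+1}(s)+\frac{2\eta_i}{i-1}P_i(s)\le v_i(s)+\eta_i^2+\frac{2\eta_i}{\sqrt{i-1}}\sqrt{v_i(s)}.$$
Let $S_1=\sum\eta_i(i-1)^{-1/2}$ and $S_2=\sum\eta_i^2$, with sums over $\max\{s,2\}\le i<t$. The recursion starts from variance zero. Hence $M=\max_{s\le i\le t}v_i(s)$ satisfies $M\le S_2+2S_1\sqrt M\le S_2+2S_1^2+M/2$. It follows that
$$v_t(s)+\sum_{i}\frac{2\eta_i}{i-1}P_i(s)\le2S_2+4S_1^2 .$$
For $s\ge t/4$ the right side is at most $C\eta_t^2(t-s)$. This gives the first claim, and the same estimate at time $t+1$ gives the second.

For general $s$, let $\theta'=\max\{\theta,3/4\}$. Since $\eta_i\le C\eta_t(t/i)^{\theta'}$, we obtain $v_t(s)\le C\eta_t^2t^{2\theta'}s^{1-2\theta'}$. By (3.2), the indices $s\le j<\min\{2s,t\}$ contribute at most $C\eta_tt^{\theta'}s^{1-\theta'}$ to $\sum_j\delta_{t,j}$. Summing over $s=1,2,4,\dots$ below $t$ completes the proof. □

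Define $e_t=\mathbb E\widetilde{\mathcal A}_t(f_t)+C_1\eta_t$. By (3.3) and Lemma 3.2, for every $s\le t$,
$$(t-1)e_t\ge\sum_{j<t}\Phi_t(j)+\sum_{j<s}\mathbb E\big[\mathcal L(f_t,z_j)-\mathcal L(\mathbb E_sf_t,z_j)\big].\tag{3.5}$$
Every summand here is nonnegative. For $f$ as in (3.1), we also have
$$\mathbb E\|f_{t+1}-f\|^2\le\mathbb E\|f_t-f\|^2+C\eta_t^2+2\eta_t\big(\mathbb E\widetilde{\mathcal A}_t(f)-e_t\big).\tag{3.6}$$
Let
$$\Gamma_T=\mathcal D(T^{\theta-1})+T^{\theta-1}+\eta_T\,\Xi_T\log^3T .$$
Since $\mathcal D(k\lambda)\le k\mathcal D(\lambda)$ for $k\ge1$, we have $\Gamma_t\le C\Gamma_T$ for $T/2\le t\le T$. Sum (3.6) for a deterministic $f$, use $\sum_{t\le T}\eta_t^2\le C(1+T\eta^2\log T)$, and take the infimum over $f$. This gives
$$\sum_{t=2}^T\eta_te_t\le CT\eta\,\Gamma_T.\tag{3.7}$$

### 3.2 From empirical Jensen gaps to the generalization error

For $f,g\in\mathcal H_K$, consider the Jensen gap
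$$\Delta_{f,g}(z,z')=\tfrac12\ell(f;z,z')+\tfrac12\ell(g;z,z')-\ell\big(\tfrac{f+g}2;z,z'\big).$$
It lies between $0$ and $\|f-g\|/2$. The next lemma is the only place where the dimensions and the symmetry of the problem enter the upper bound.

**Lemma 3.3.** *Let $t$ be large, and let $\hat\rho$ be the empirical measure of $b\in[t/5,t]$ independent samples from $\rho$. Fix $f_0\in\mathcal H_K$ and $R_0>0$. With probability at least $1-t^{-2}$, all $f,g$ with $R:=\max\{\|f-f_0\|,\|g-f_0\|\}\le R_0$ satisfy*
$$\iint\Delta_{f,g}\,d\rho\,d\rho\le C\iint\Delta_{f,g}\,d\rho(z)\,d\hat\rho(z')+C\mu_t^p(\log t)^2\min\Big\{\|f-g\|,\ R\sqrt{\frac d{\mu_tt}}\Big\}+\frac{CR_0}{t^2}.$$

*Proof.* By continuity we may restrict $f,g$ to a countable dense set. Let $\mathcal G=\{2^{-i}:0\le i\le\lceil2\log_2t\rceil\}$. Fix $u\in\mathcal G$ and $\epsilon,\bar R\in R_0\mathcal G$ with $\epsilon\le\bar R$. Put
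$$\psi_\epsilon(z')=\rho\{z:\Delta_{f,g}(z,z')>\epsilon\}.$$

*Covering.* Given points $z'_1,\dots,z'_{2b}$, let $k=\lceil\log t\rceil$ and define the seminorm
$$[f]=\max_{j\le2b}\Big(\int|f(x,x'_j)|^k\,d\rho(z)\Big)^{1/k}\le\|f\|.$$
We use the dual Sudakov inequality [9, Section 3.3] in the following form. Let $G$ be a standard Gaussian vector in a finite-dimensional Euclidean space. Then a subset of the unit ball that is $\epsilon$-separated in a seminorm $[\cdot]$ has log-cardinality at most $C(\mathbb E[G]/\epsilon)^2$, where $\mathbb E[G]$ is the expected seminorm of $G$.

In any finite-dimensional subspace of $\mathcal H_K$, the vector $G(x,x')\in\mathbb R^d$ has covariance at most the identity. So the expected seminorm is at most $C(2b)^{1/k}\sqrt{d+k}\le C\sqrt{d\log t}$. Every finite separated set lies in such a subspace. Combining this with the volume bound, the ball of radius $\bar R$ about $f_0$ has an $(e^{-3}\epsilon/4)$-net for $[\cdot]$ whose size is at most $\mathcal N$, where
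$$\log\mathcal N= C\log t\,\min\{N,d\bar R^2/\epsilon^2\}.$$

Let $\tilde f,\tilde g$ be net points close to $f,g$, with associated functions $\tilde\psi$. Pointwise,
$$|\Delta_{f,g}-\Delta_{\tilde f,\tilde g}|\le|f-\tilde f|+|g-\tilde g|.$$
By Markov's inequality, at each $z'_j$ this difference exceeds $\epsilon/2$ on a set of $z$ of measure at most $e^{-3k}\le u/2$. Hence, on the $2b$ given points,
$$\{\psi_{2\epsilon}>2u\}\subseteq\{\tilde\psi_{3\epsilon/2}>3u/2\}\subseteq\{\psi_\epsilon>u\}.\tag{3.8}$$
A symmetrization argument, given in the appendix, now yields the following for $\tau\ge8/b$. Outside an event of probability at most $2\mathcal N^2e^{-b\tau/12}$, all $f,g$ in this ball satisfy
$$\rho\{\psi_{2\epsilon}>2u\}\le8\hat\rho\{\psi_\epsilon>u\}+\tau.\tag{3.9}$$
Take $\tau=C_2t^{-1}\log t\,\min\{N,d\bar R^2/\epsilon^2\}$ with $C_2$ large. With probability at least $1-t^{-2}$, (3.9) then holds for all the $O(\log^3t)$ triples $(u,\epsilon,\bar R)$. We work on this event.

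*Summation over $u$.* If $R\le R_0t^{-2}$, the assertion is trivial. Otherwise choose $\bar R\in[R,2R]$. For a given $\epsilon$, let $u_*$ be the least $u\in\mathcal G$ with $\rho\{\psi_{2\epsilon}>2u\}\le2\tau$; the value $u=1$ qualifies. Put $S=\{\psi_{2\epsilon}>2u_*\}$. For $u<u_*$, (3.9) gives $\rho\{\psi_{2\epsilon}>2u\}\le16\hat\rho\{\psi_\epsilon>u\}$. Therefore
$$\int_{Z\setminus S}\psi_{2\epsilon}\,d\rho\le2t^{-2}+\sum_{u<u_*}2u\,\rho\{\psi_{2\epsilon}>2u\}\le2t^{-2}+64\int\psi_\epsilon\,d\hat\rho .$$
Next,
$$(\rho\otimes\rho)\{\Delta_{f,g}>2\epsilon\}\le\rho(S)^p+p\int_{Z\setminus S}\psi_{2\epsilon}\,d\rho .$$
For $p=1$, this follows by distinguishing $z'\in S$ from $z'\notin S$. For $p=2$, either both points lie in $S$, or one lies outside it, and $\Delta_{f,g}$ is symmetric. Finally, with $\epsilon_*=\bar R\sqrt{d/(\mu_tt)}$,
$$\rho(S)\le\min\{1,2\tau\}\le C\mu_t\log t\,\min\{1,\epsilon_*^2/\epsilon^2\}.$$

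*Summation over $\epsilon$.* Insert these three estimates into
$$\iint\Delta_{f,g}\,d\rho\,d\rho\le2R_0t^{-2}+\sum_{\epsilon<\|f-g\|/4}2\epsilon\,(\rho\otimes\rho)\{\Delta_{f,g}>2\epsilon\}.$$
The sum runs over a geometric progression. Thus $\sum\epsilon\le2R_0$, and
$$\sum\epsilon\int\psi_\epsilon\,d\hat\rho\le2\iint\Delta_{f,g}\,d\rho\,d\hat\rho,\qquad \sum\epsilon\min\{1,\epsilon_*/\epsilon\}^{2p}\le C\min\{\|f-g\|,\epsilon_*\}.$$
The lemma follows. □

**Proposition 3.4.** *For large $t$ and $1\le n\le t/2$,*
$$a_t\le\Phi_t(t-n)+Ce_t+C\eta_t(\log t)^3\Big(1+\mu_t^p\min\big\{\sqrt n,\sqrt{d/\mu_t}\big\}\Big).$$

*Proof.* Let $s=t-n$, $s_0=\lceil t/4\rceil$ and $f_0=\mathbb E_{s_0}f_t$. Then $\|f_t-f_0\|\le R_0:=2\sum_{i=s_0}^{t-1}\eta_i\le C\eta_tt$. Let $\hat\rho$ be the empirical measure of the $z_j$ with $s_0\le j<t/2$. These samples are independent of $f_0$, so Lemma 3.3 applies conditionally on $f_0$.

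Keep $z_1,\dots,z_{s-1}$ fixed and redraw the later samples, to obtain conditionally independent copies of $f_t$. Let $h_i$ be the mean of the first $2^i$ copies and $h_i'$ the mean of the next $2^i$. Then $h_{i+1}=(h_i+h_i')/2$. Let $I=\lceil\log_2t\rceil$. By Lemma 3.2,
$$\mathbb E\|h_i-h_i'\|\le C\eta_t\sqrt n,\qquad \mathbb E\|h_i-f_0\|=\mathbb E\|h'_i-f_0\|\le C\eta_t\sqrt t,\qquad \mathbb E\|h_I-\mathbb E_sf_t\|\le C\eta_t.$$

Apply Lemma 3.3 to $(h_i,h_i')$, take expectations, and sum over $0\le i<I$. The exceptional event contributes at most $R_0t^{-2}$ for each $i$. The left sides telescope to
$$a_t-\mathbb E\mathcal A(h_I)\ge a_t-\Phi_t(s)-C\eta_t .$$
The empirical terms telescope to $\mathbb E\int[\mathcal L(f_t,\cdot)-\mathcal L(h_I,\cdot)]\,d\hat\rho$. By Jensen's inequality and (3.5), this is at most
$$\mathbb E\int[\mathcal L(f_t,\cdot)-\mathcal L(\mathbb E_sf_t,\cdot)]\,d\hat\rho\le5e_t .$$
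The remaining terms give the stated remainder. □

### 3.3 Proof of Theorem 2.3

Put $k_1=\lfloor T/4\rfloor$ and $n=\lceil T/(8\Xi_T)\rceil$. Since $1\le\Xi_T\le1+T^{1/3}$, we have $2\le n<k_1$ and $n\le T/\Xi_T$. By (2.1), either $\mu_T^p\sqrt{d/\mu_T}\le\Xi_T$ or $\mu_T^{2p}T\le\Xi_T^3$. In the second case $\mu_T^p\sqrt n\le\Xi_T$. Proposition 3.4 therefore gives
$$a_t\le\Phi_t(t-n)+Ce_t+C\Gamma_T,\qquad T-k_1\le t\le T.\tag{3.10}$$

**Lemma 3.5** (Averages over windows). *For $n\le k\le k_1$,*
$$\sum_{t=T-k}^Ta_t\le C\sum_{t=T-k}^Te_t+Ck\,\Gamma_T .$$

*Proof.* Let $s_i=T-2^ik$ for $1\le i\le I$, where $I$ is the largest integer with $2^Ik\le T/2$. For $T-k\le t\le T$, we have $t-n\ge s_1$ and $t-s_i\ge2^{i-1}k$. In particular $t-s_I\ge T/8$, so (3.5) gives $\Phi_t(s_I)\le8e_t$.

By monotonicity, $\Phi_t(s')-\Phi_t(s)\le P_t(s)/(t-s')$ for $s\le s'<t$. Hence
$$\Phi_t(t-n)\le8e_t+\frac{P_t(s_1)}n+\sum_{i=1}^{I-1}\frac{P_t(s_{i+1})}{2^{i-1}k}.$$
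By Lemma 3.2, $\sum_tP_t(s_i)\le C\eta T2^ik$. So the terms involving $P_t$ sum to at most $C\eta T(k/n+\log T)\le Ck\Gamma_T$. Now apply (3.10). □

*Proof of Theorem 2.3.* Let
$$u_t=\eta_te_t,\qquad U_k=\frac1{k+1}\sum_{t=T-k}^Tu_t,\qquad W_k=U_k-u_T .$$
Then $W_0=0$ and $u_{T-k}-U_k=k(W_k-W_{k-1})$. For $1\le k\le k_1$, put $s=T-k$ and $D_k=\mathbb E\|f_T-f_s\|^2/(2k+2)$. We sum (3.6) over $s\le t\le T$ for two choices of $f$.

First take $f=f_s$. We have
$$\mathbb E\widetilde{\mathcal A}_t(f_s)=\frac{s-1}{t-1}\mathbb E\widetilde{\mathcal A}_s(f_s)+\frac{t-s}{t-1}a_s\le e_s+C\frac kTa_s .$$
Also $\eta_te_s\le u_s$, and $\|f_T-f_s\|^2\le\|f_{T+1}-f_s\|^2+C\eta^2k$. Therefore
$$0\le D_k\le k(W_k-W_{k-1})+C\eta\Big(\eta+\frac kTa_{T-k}\Big).\tag{3.11}$$
Dividing by $k$ and summing gives
$$-W_k\le C\eta^2\log T+\frac{C\eta}T\sum_{i=1}^ka_{T-i}.\tag{3.12}$$
For $k=k_1$, (3.12), Lemma 3.5 and (3.7) show that $e_T\le C\Gamma_T$. This holds for every large $T$, so $e_t\le C\Gamma_T$ for $T-k_1\le t\le T$. Using Lemma 3.5, (3.12) and (3.7) again, we get
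$$\sum_{i=0}^ka_{T-i}\le Ck\Gamma_T\quad(n\le k\le k_1),\qquad \frac{W_{k_1}}{k_1}-\frac{W_n}n\le\frac{C\eta\Gamma_T}T.\tag{3.13}$$

Next take $f=\mathbb E_sf_T$, for which $\mathbb E\|f_s-f\|^2\le\mathbb E\|f_s-f_T\|^2$. For $j\ge s$ we have $\mathbb E\mathcal L(f,z_j)=\Phi_T(s)\ge0$. Together with (3.4) and Lemma 3.2, this gives
$$(t-1)\mathbb E\widetilde{\mathcal A}_t(f)\le(T-1)\mathbb E\widetilde{\mathcal A}_T(f)\le(T-1)e_T-P_T(s).$$
Thus $\eta_t\mathbb E\widetilde{\mathcal A}_t(f)\le(1+Ck/T)u_T-\eta P_T(s)/T$, and (3.6) yields
$$W_k+\frac\eta TP_T(T-k)\le D_k+C\eta\Big(\eta+\frac kT\Gamma_T\Big).$$
Combine this with (3.11) and divide by $k(k-1)$. For $k\ge2$,
$$\frac\eta T\,\frac{P_T(T-k)}{k(k-1)}\le\frac{W_k}k-\frac{W_{k-1}}{k-1}+\frac{C\eta^2}{k^2}+\frac{C\eta}T\,\frac{a_{T-k}+\Gamma_T}k .$$

Both sides telescope. Indeed, with $\bar\Phi(k)=\frac1k\sum_{j=T-k}^{T-1}\Phi_T(j)$,
$$\frac{P_T(T-k)}{k(k-1)}=\bar\Phi(k-1)-\bar\Phi(k).$$
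Sum over $n<k\le k_1$. By (3.13) and summation by parts, $\sum a_{T-k}/k\le C\Gamma_T\log T$. Since $\eta T/n\le C\Gamma_T$, we obtain $\bar\Phi(n)\le\bar\Phi(k_1)+C\Gamma_T\log T$.

Finally, $\Phi_T(T-n)\le\bar\Phi(n)$, and $\bar\Phi(k_1)\le Ce_T$ by (3.5). So (3.10) gives $a_T\le C\Gamma_T\log T$, which is the theorem. □

### 3.4 Proof of Theorem 2.4

Write $\Lambda=\log T$. The main example is provided by the following proposition, which is proved in the next subsection.

**Proposition 3.6.** *Let $T$ be large, and let $q,n$ be integers such that*
$$\Lambda^2\le q\le n\le T/16,\qquad n^{3/2}(q/n)^p\le T/\Lambda^2.\tag{3.14}$$
*There is a problem in $\mathcal P_p(Cq\Lambda^2,\ C\Lambda Tq/n)$ with $\mathcal D(\lambda)\le\min\{1,\lambda\}$ on which, for every selection of subgradients, with probability at least $1/2$,*
$$\mathcal E(f_T)-\mathcal E(f_\rho^V)\ge c\,\eta\sqrt n\,(q/n)^p/\Lambda .$$

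We also need the sequence defined backwards by $b_T=\eta/2$ and $b_t=\eta_t-b_{t+1}$. Since $b_{T-1}\ge\eta/2$ and $b_t=\eta_t-\eta_{t+1}+b_{t+2}\ge b_{t+2}$,
$$b_t\ge\eta/2\quad(2\le t\le T),\qquad b_t+b_{t+1}=\eta_t\quad(2\le t<T).\tag{3.15}$$

*Proof of Theorem 2.4.* It suffices to obtain each of the two terms on some problem. The first two examples have $d=N=1$, $K\equiv1$ and a loss that ignores the labels, so they are symmetric.

Let $\tau=\sum_{t=2}^{T-1}\eta_t$, $\sigma=(2\tau)^{-(1+\beta)/2}$ and $R=2\sigma\tau$. Take the loss $\sigma(R-f)_+$. Assumption 2.1 holds for large $T$, and
$$\mathcal D(\lambda)\le\min\{\sigma R,\lambda R^2\}\le(\sigma R)^{1-\beta}(\lambda R^2)^\beta=\lambda^\beta .$$
Since $f_T=R/2$, the excess error is $(2\tau)^{-\beta}/2\ge cT^{-(1-\theta)\beta}$.

For the loss $|f-b_2|$, we have $\mathcal D(\lambda)\le\min\{1,\lambda\}\le\lambda^\beta$. By (3.15), $|f_t-b_2|=b_t$ for $2\le t\le T$, so the excess error is $\eta/2$. This gives the second term when $\Xi_T-1<\Lambda^3$.

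Now suppose $\Xi_T-1\ge\Lambda^3$. Write $\mu=\mu_T$ and $n_*=\min\{d/\mu,(T/\mu^p)^{2/3}\}$, so that $\Xi_T-1=\mu^p\sqrt{n_*}$. Then
$$\mu n_*\ge\Lambda^6,\qquad n_*^{3/2}\mu^p\le T,\qquad n_*\le T/\Lambda^3 .$$
Hence $n=\lfloor n_*/\Lambda\rfloor$ and $q=\lfloor\mu n/\Lambda^2\rfloor$ satisfy (3.14). For large $T$, we also have $Cq\Lambda^2\le Cd/\Lambda\le d$ and $C\Lambda Tq/n\le C\mu T/\Lambda\le N$. Proposition 3.6 gives an expected excess error of at least
$$c\eta\,\mu^p\sqrt{n_*}\,\Lambda^{-2p-3/2}\ge c\,T^{-\theta}\,\Xi_T\Lambda^{-6}.\qquad\square$$

### 3.5 Proof of Proposition 3.6

We construct an $8$-Lipschitz loss. This suffices: carry out the construction for the steps $\eta_t/8$, then divide the loss by $8$, which leaves the iterates unchanged. In Steps 1–5 we prescribe subgradients that may depend on the history. Step 6 modifies the loss so that the algorithm is forced to use them.

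**Step 1: samples and times.** Let $L\ge1$ be the largest integer with $2^{L+3}n\le T$. Put
$$M=2^{L+6}n\le8T,\qquad t_i=T-2^{i+2}n\quad(0\le i\le L).$$
Then $T/2\le t_L<\dots<t_0=T-4n$. A sample $z$ is uniform on $\Omega=\{1,\dots,M\}\times\{1,\dots,T^3\}$. Its first coordinate $\bar z$ is called its *cell*.

For $1\le i\le L$, split the cells into $2^{i-1}$ intervals of equal length, called the *clusters of level $i$*. A cluster of level $L$ has $128n$ cells.

**Step 2: a code and a wedge.** Let $\mathfrak S$ be the family of sets $S$ of cells such that $S$ or its complement has at most $q$ elements. Put $m=\lceil8\log|\mathfrak S|\rceil\le Cq\Lambda$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ occupies at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. We can therefore choose greedily words $c_S\in\{0,1\}^m$, $S\in\mathfrak S$, at mutual distances at least $m/4$. Define
$$\phi_S=m^{-1/2}(c_S,\mathbf 1-c_S),\qquad \bar\phi_S=m^{-1/2}(\mathbf 1-c_S,c_S).$$
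These are nonnegative unit vectors in $\mathbb R^{2m}$, and
$$\langle\phi_S,\bar\phi_S\rangle=0,\qquad \langle\phi_S,\bar\phi_{S'}\rangle\ge1/4\quad(S\ne S').\tag{3.16}$$

Let $\sigma=\sqrt{\Lambda/n}\le1/2$ and $\varphi=\frac12\arcsin\sigma$. Let $\mathcal C\subset\mathbb R^2$ be the cone of points with polar angle in $[-\varphi,\varphi]$. Put $\omega_0=0$. For $k\ge1$, let $\omega_k$ have polar angle $(-1)^k\varphi$ and length $\eta(1-\sigma^2)^{-(k-1)/2}$. Thus the sequence bounces between the two edges of $\mathcal C$, leaving each edge at a right angle. For every $k\ge0$,
$$\langle\omega_{k+1}-\omega_k,\omega_k\rangle=0,\qquad \langle\omega_{k+1}-\omega_k,\omega\rangle\ge0\quad(\omega\in\mathcal C).\tag{3.17}$$

Let $k_*$ be the largest $k$ with $|\omega_k|\le\eta/\sigma$. Then $k_*\le1+\sigma^{-2}\log\sigma^{-2}\le2n$. The first step has length $\eta$, and later steps have length $\sigma|\omega_{k+1}|$. So $|\omega_{k+1}-\omega_k|\le\eta$ for $k<k_*$. The first coordinate $h$ of $\omega_{k_*}$ satisfies
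$$\tfrac12\eta\sqrt{n/\Lambda}\le h\le\eta\sqrt{n/\Lambda}.\tag{3.18}$$

**Step 3: the loss.** The parameter $w$ consists of three scalars $a,v,v'$ and one *register* in $(\mathbb R^2)^{2m}$ for each cluster of each level. Let $W_i(z)$ be the register of the level-$i$ cluster containing $\bar z$. Let $u_i(z)\in\mathbb R^{2m}$ list the first coordinates of its entries. Define
$$B(w,z)=\operatorname{dist}\big((W_i(z))_{i\le L},\ \mathcal C^{2mL}\big),\qquad \chi(w,z)=\sum_{i=1}^L\ \min_{S\in\mathfrak S,\ \bar z\in S}\langle\bar\phi_S,u_i(z)\rangle,$$
$$H(w;z,z')=L^{-1/2}\big(v-\chi(w,z')-(p-1)\chi(w,z)\big)_+ .$$
The function $\chi$ is concave and $\sqrt L$-Lipschitz in $w$. Hence $H$ is convex and $3$-Lipschitz.

Choose $\gamma$ so that $\gamma\sum_{t=t_0}^{T-1}\eta_t=h/8$. By (3.18), $\gamma\le1$ and $\gamma h/8\le\eta/256$. Let $\zeta(x)=x^2/2$ for $|x|\le1$ and $\zeta(x)=|x|-1/2$ otherwise. Let $\alpha_z\in(0,1/4)$, $z\in\Omega$, be numbers to be chosen in Step 6. Set
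$$\ell_0(w;z,z')=B(w,z)+B(w,z')+(|v'|-\gamma v)_++H(w;z,z')+(\alpha_z+\alpha_{z'})\zeta(1-a).$$

This loss is nonnegative, convex and $8$-Lipschitz, and it is symmetric if $p=2$. It is at most $1$ at the origin. It vanishes at the unit vector with $a=1$.

There are fewer than $2^L\le T/n$ registers, so $w$ has at most $C\Lambda Tq/n$ coordinates. For a given pair, $\ell_0$ involves only the three scalars and the registers $W_i(z),W_i(z')$. This set $J(z,z')$ has at most $8mL+3\le Cq\Lambda^2$ coordinates.

**Step 4: prescribed subgradients.** In each cluster of level $L$, take the first $q$ cells that do not occur among the $\bar z_j$ with $j<t_L$. Take all such cells if there are fewer than $q$. Let $A$ be the set of all cells taken. Assign a target $S\in\mathfrak S$ to every cluster $Q$:

- At level $L$, the target is $A\cap Q$.
- At level $i<L$, the target is the complement of $A\cap Q\cap\{\bar z_j:t_{i+1}\le j<t_i\}$. If this set is not in $\mathfrak S$, the target is $\emptyset$.

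The targets of level $i$ are determined by the samples before time $t_i$. At time $t$, we prescribe subgradients of the terms of $\ell_0$ as follows.

(a) Suppose that $t_i\le t<t_{i-1}$, that $z\notin\{z_1,\dots,z_{t-1}\}$, and that $W_i(z)=\phi_S\otimes\omega_k$, where $S$ is its target and $k<k_*$. For $B(\cdot,z)$, use $\eta_t^{-1}\phi_S\otimes(\omega_k-\omega_{k+1})$ in this register and zero elsewhere. In all other cases use zero.

(b) For $(|v'|-\gamma v)_+$, in the coordinates $(v,v')$, use zero if $t<t_0$. Use $(-\gamma,-b_{t_0+1}/\eta_{t_0})$ if $t=t_0$, and $(-\gamma,\operatorname{sign}v')$ if $t>t_0$.

(c) For $H$, use zero if $H=0$. Otherwise use the gradient of an active affine piece, breaking ties in each minimum by a fixed order on $\mathfrak S$.

(d) For the last term, use its derivative.

Let $w_t$ be the iterates of the update $w_{t+1}=w_t-\eta_tg_t$, $w_2=0$, where $g_t$ averages these vectors over the pairs $(z_t,z_j)$, $j<t$. We check by induction that, for every history, the prescribed vectors are subgradients and
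$$\text{all registers lie in }\mathcal C^{2m},\qquad v\le h/8,\qquad v=v'=0\ \ (t\le t_0),\qquad |v'|=b_t\ \ (t>t_0).$$

At a point of a closed convex set, the subgradients of the distance function are the outer normals of length at most one. So (a) is valid by (3.17). Rule (a) gives zero for every old sample $z_j$. Its only effect is therefore to move $W_i(z_t)$ from $\phi_S\otimes\omega_k$ to $\phi_S\otimes\omega_{k+1}$.

Rule (b) is valid at the origin because $b_{t_0+1}\le\eta_{t_0}$. It is valid afterwards because $\gamma v\le\eta/256<b_t$. By (3.15) it preserves $|v'|=b_t$, and it raises $v$ by $h/8$ in total.

For $t\le t_0$ we have $v=0$ and $\chi\ge0$, so $H=0$. Later, rule (c) only lowers $v$ and raises first coordinates in the registers, which keeps them in the cone. This completes the induction.

**Step 5: the error at time $T$.** Consider the following events.

1. The samples $z_1,\dots,z_{T-1}$ are distinct.
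2. Every cluster of level $L$ receives at most $64n$ of these samples. The mean is below $32n$.
3. For each $i$, every cluster of level $i$ receives at least $2n$ samples during $[t_i,t_{i-1})$. The mean is $4n$.
4. For $i<L$ and every cluster $Q$ of level $i$, at most $q$ samples from $[t_{i+1},t_i)$ have their cell in $A\cap Q$. Also, at most $q$ samples from $[t_1,T)$ have their cell in $A$. Each mean is at most $q/16$.
5. At most $2^{L-2}q$ samples from $[t_L,T)$ have their cell in $A$. The mean is at most $2^{L-5}q$.

In 4 and 5 the counts are binomial conditionally on $A$. By Chernoff's inequality, the total failure probability is at most $1/T+CTe^{-cq}\le1/2$. Assume from now on that all five events occur.

By 1 and 3, at time $t_0$ every register equals $\phi_S\otimes\omega_{k_*}$, where $S$ is its target. From then on its vector of first coordinates is $h\phi_S+\delta$, with $\delta\ge0$. By (3.16), the corresponding term of $\chi(w_t,z)$ is at least $h/4$ if $\bar z\notin S$. It lies in $[0,|\delta|]$ if $\bar z\in S$.

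Since $v\le h/8$, the inequality $H(w_t;z_t,z_j)>0$ forces $\bar z_j$ to belong to the targets of all $L$ of its clusters. Hence $\bar z_j\in A$ and $j\ge t_1$. If $p=2$, it also forces $\bar z_t\in A$. By 4, the number of such pairs $j<t<T$ is at most $4nq$ for $p=1$, and at most $q^2$ for $p=2$. Using (3.14),
$$\Pi:=\sum_{t=t_0}^{T-1}\frac{\eta_t}{t-1}\,\#\{j<t:H(w_t;z_t,z_j)>0\}\le\frac{C\eta\,n^2(q/n)^p}T\le\frac{C\eta\sqrt n}{\Lambda^2}.$$
At time $T$ we have $v=h/8-\Pi/\sqrt L$, and $|\delta|\le2\Pi/\sqrt L$ in every register.

Let $A_*=A\setminus\{\bar z_j:j<T\}$. By 2 and 5, $|A_*|/M\ge q/(256n)$. A cell of $A_*$ belongs to the targets of all its clusters. Suppose $\bar z'\in A_*$, and, if $p=2$, also $\bar z\in A_*$. Then, by (3.18) and $L\le2\Lambda$,
$$H(w_T;z,z')\ge\frac{h/8-5\sqrt L\,\Pi}{\sqrt L}\ge\frac h{16\sqrt L}$$
for large $T$. Consequently
$$\iint\ell_0(w_T;z,z')\,d\rho\,d\rho\ge\Big(\frac q{256n}\Big)^p\frac h{16\sqrt L}\ge\frac{c\,\eta\sqrt n\,(q/n)^p}\Lambda.\tag{3.19}$$

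**Step 6: forcing the subgradients.** For a history $\mathbf z=(z_1,\dots,z_{t-1})$ with $2\le t\le T$, let $w_{\mathbf z}$ be the iterate and $g_{\mathbf z}(z,z')$ the prescribed subgradient of $\ell_0(\cdot;z,z')$. The coordinate $a$ of $w_{\mathbf z}$ satisfies
$$1-a=\prod_{s=2}^{t-1}\Big(1-\eta_s\Big(\alpha_{z_s}+\frac1{s-1}\sum_{j<s}\alpha_{z_j}\Big)\Big)\in(0,1].$$

Regard this product as a polynomial in $(\alpha_z)_{z\in\Omega}$. It determines its factors, by unique factorization. The linear coefficients of the $s$-th factor sum to $-2\eta_s$, and these numbers are distinct. So the polynomial determines $t$ and, if $t\ge3$, the history up to the order of $z_1,z_2$. The rules of Step 4 ignore that order, and at $t=2$ they ignore $z_1$.

There are finitely many such polynomials. Choose the $\alpha_z$ so that distinct ones take distinct values. Then the value of $a$ determines both $w_{\mathbf z}$ and $g_{\mathbf z}$. Define
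$$\ell(w;z,z')=\max\Big\{0,\ \max_{\mathbf z}\big[\ell_0(w_{\mathbf z};z,z')+\langle g_{\mathbf z}(z,z'),w-w_{\mathbf z}\rangle\big]\Big\}.$$
This loss is convex and $8$-Lipschitz. It is symmetric if $p=2$, and it involves only the coordinates in $J(z,z')$. Moreover $0\le\ell\le\ell_0$, with equality $\ell=\ell_0$ at every $w_{\mathbf z}$.

The function $\zeta$ is positive and strictly convex on $(0,1]$. Hence, at $w_{\mathbf z}$, the zero function and all pieces coming from other values of $a$ lie strictly below the maximum. So $\ell$ is affine near $w_{\mathbf z}$, with gradient $g_{\mathbf z}$. Every selection of subgradients therefore produces the iterates of Step 4, and (3.19) holds for $\ell$.

Finally, take $X=Y=\Omega$, let $r(y,y')=(y,y')$, and let $\rho$ be uniform on the diagonal. Let $f_w(x,x')$ list the coordinates of $w$ in $J(x,x')$ in a fixed order, padded with zeros. The functions $f_w$ form an RKHS with $\|f_w\|_K=|w|$ and $|f_w(x,x')|\le\|f_w\|_K$. Define $V((y,y'),\cdot)$ to be $\ell(\cdot;y,y')$ as a function of the listed coordinates. Since $J(x,x')=J(x',x)$, the problem is symmetric if $p=2$.

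The unit vector with $a=1$ has zero risk, and the origin has risk at most $1$. Thus $\mathcal E(f_\rho^V)=0$ and $\mathcal D(\lambda)\le\min\{1,\lambda\}$. The proposition now follows from (3.19). □

## 4 Conclusion

For convex Lipschitz losses and polynomially decaying step sizes, pairing each sample with the whole history multiplies the step size term in the worst-case error of the last iterate by $\Xi_T$, up to logarithms. This factor is bounded for scalar scores. It reaches order $T^{1/3}$ once $d\ge T^{2/3}$ and $N\ge T$, and symmetry can reduce it polynomially when $N<T$.

We have not optimized the logarithms. Our examples are built for one horizon, from losses designed for the purpose. We do not know whether a loss in common use shows the same behavior.

## A Appendix: Proof of (3.9)

The argument is the classical one for margin bounds [3]. Suppose (3.9) fails for some $f,g$, and let $\pi=\rho\{\psi_{2\epsilon}>2u\}$. Then $b\pi>b\tau\ge8$. Draw a second independent sample of size $b$. By Chebyshev's inequality, with probability at least $1/2$, at least $b\pi/2$ of its points lie in $\{\psi_{2\epsilon}>2u\}$.

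In that case, take the net associated with the union of the two samples. By (3.8), one of the at most $\mathcal N^2$ sets $\{\tilde\psi_{3\epsilon/2}>3u/2\}$ contains $l$ points of the first sample and $l'$ points of the second, where
$$l'\ge4l+b\tau/2 .$$
This implies $l'-l\ge\frac35(l+l')$ and $l+l'\ge b\tau/2$.

Now exchange the $j$-th points of the two samples with probability $1/2$, independently for each $j$. This preserves their joint law, the net, and the number $l+l'$ for each set. For a fixed set, $l'-l$ becomes a sum of at most $l+l'$ independent random signs. By Hoeffding's inequality, the displayed event has probability at most
$$\exp\big(-\tfrac9{50}(l+l')\big)\le e^{-b\tau/12}.$$
A union bound over the sets shows that (3.9) fails with probability at most $2\mathcal N^2e^{-b\tau/12}$. □
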